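# How many examples are related tasks worth? A saturation law, with integer exponents for pairwise determined transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ classification tasks differ by unknown transformations from a known group, and that each supplies $m$ examples. We ask how many examples of the target task alone are needed, in the worst case, to match a multitask learner to within error $\epsilon$. We consider multitask learners that are invariant under the group. This is no restriction when the domain is countable and the group is amenable.

The answer is governed by $s(t)$, the largest number of orbits that remain when $t$ points are held fixed. For every group it is $O(\min\{nm,\ m+s(m)/\epsilon^2\})$. For small $\epsilon$ it is $\Omega(\min\{nm,\ s(t)/\epsilon^2\})$ whenever $m$ and $s(t)$ exceed a constant times $t\log 2t$.

Our main result concerns groups on infinite domains whose orbits on tuples are determined by their orbits on pairs. Examples are shifts, isometries, monotone recalibrations of sensors, and renamings of database values. For every such group, $s(t)$ is $\Theta(t^k)$ for an *integer* $k$, or exponential, or infinite. When $k\ge2$, $m$ is large and $\epsilon$ is small, the related tasks are worth $\Theta(\min\{nm,\ m^k/\epsilon^2\})$ examples. We also bound the gap between the VC-dimension of a class and that of its orbits, and show that for general groups the invariance assumption cannot be dropped.

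**Keywords** Learning theory · Multi-task learning · Task relatedness · Sample complexity · Permutation groups · VC-dimension

## 1 Introduction

A learner turns to related tasks because examples of its own task are scarce. The practical value of a notion of relatedness is therefore a rate of exchange: how many examples of the target can the related data replace? At best, $n$ tasks with $m$ examples each act like one sample of size $nm$. At worst they act like a sample of size $m$. One would like to tell from the relation between the tasks where in this range the truth lies, and when further tasks stop helping.

Ben-David and Schuller Borbely (2008) proposed a model in which this question can be made precise. All tasks are images of one distribution under unknown members of a known group $\mathcal F$ of domain transformations. They asked when multitask learning then outperforms single-task learning, and gave sufficient conditions in terms of a hypothesis class. How large an advantage a given group permits was left open.

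We study this largest advantage. Let $W(n,m,\epsilon)$ be the number of target examples needed to match, within $\epsilon$ and on every distribution, any invariant learner that has $m$ examples from each of $n$ related tasks. Invariance means that the learner's predictions do not depend on the coordinates in which the target is presented. It costs nothing for amenable groups on countable domains, and hence nothing on finite domains.

The relevant parameter is $s(t)$, the largest number of kinds of points that can be told apart, in a coordinate-free way, by reference to $t$ landmarks. We show that $W$ never exceeds about $m+s(m)/\epsilon^2$, however many tasks there are. Conversely, if $m$ and $s(t)$ are at least a constant times $t\log 2t$ and $\epsilon$ is small, then $W$ grows like $nm$ until it reaches order $s(t)/\epsilon^2$.

Our main theorem says that, for a broad class of groups, only a discrete list of behaviors is possible. Call $\mathcal F$ *pairwise determined* if two tuples are related by a transformation whenever all their corresponding pairs are. On an infinite domain, every such group falls into exactly one row of the following table. The bounds hold for all $n$, large $m$ and small $\epsilon$, with constants depending on the group.

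| $s(t)$ | $W(n,m,\epsilon)$ | Example |
|---|---|---|
| $\Theta(t)$ | $O(m/\epsilon^2)$ | recalibrating one sensor |
| $\Theta(t^k)$, integer $k\ge2$ | $\Theta(\min\{nm,\ m^k/\epsilon^2\})$ | recalibrating $k$ sensors |
| $2^{\Theta(t)}$ | $\Theta(\min\{nm,\ 2^{\Theta(m)}/\epsilon^2\})$ | symmetries of the random graph |
| $\infty$ | $\Theta(nm)$ | Euclidean shifts |

At fixed accuracy, then, the most that related tasks can do for an invariant learner is to reduce a sample size by a constant factor, to a $k$th root, to a logarithm, or to a constant. No pairwise determined group has a best reduction from $M$ to $M^{2/3}$, for instance, or to $M/\log M$.

Section 2 gives the definitions. Sections 3 and 4 prove the upper and lower bounds for arbitrary groups. Section 5 proves that the exponent is an integer, and Sect. 6 derives the table. Section 7 returns to hypothesis classes, and Sect. 8 shows what can happen without invariance.

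### 1.1 Previous work

The transformation model originates with Ben-David et al. (2002). Its analysis by Ben-David and Schuller Borbely (2008) rests on the generalized VC-dimension of Baxter (2000). Aliakbarpour et al. (2024) characterize multitask learning with a shared representation by the VC-dimension of a composite class, and Alon et al. (2024) analyze empirical risk minimization over finite families of classes. These results concern a given family of hypotheses. Ours concern the relation between the tasks, and range over all problems compatible with it. The lower bounds of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) address a different obstacle, namely adapting to sources of unknown relevance.

Shao et al. (2022) and Montasser et al. (2024) study prediction under transformation invariances. Li (2026) studies learning a group element from its action. In our setting the learner is never shown a point together with its image.

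Orlitsky and Suresh (2015) and Valiant and Valiant (2016) estimate distributions in competition with an oracle that knows the distribution up to an arbitrary permutation. Our upper bound uses an observation familiar from that work: a symmetric rule must treat indistinguishable points alike. Ben-David et al. (2020) ask a question of similar form in quantum query complexity, namely which symmetry groups permit large speedups, and also use small sets of points to fix coordinates. Our lower bounds use the approximate rigidity of random sets, a relative of the robust self-ordering of Goldreich and Wigderson (2021).

In model theory, $s(t)$ counts types over finite sets; see Cameron (1990) for the underlying groups. Pairwise determined groups are called *binary* there (Cherlin 2016). The gap between polynomial and exponential growth follows from Sauer (1972). Integrality does not: even definable set systems can have fractional growth exponents (Aschenbrenner et al. 2016). The closest recent result we know is the almost linear bound of Dreier et al. (2026) on the number of neighborhoods in monadically dependent graph classes. We have not found Theorem 3 below in the literature.

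## 2 A model for the worth of related tasks

Let $\mathcal F$ be a group of bijections of a domain $\mathcal X$. It acts on tuples coordinatewise, and on labeled samples by moving the points and keeping the labels. We write $\bar x\sim\bar x'$ if two tuples lie in the same orbit. Labels are $\pm1$. For a distribution $P$ of examples $(x,y)$, let $f[P]$ be the distribution of $(fx,y)$.

If $\mathcal X$ is uncountable, we assume that the transformations, the singletons, the orbits on each $\mathcal X^j$, and all learners are measurable. Throughout, $n,m\ge1$ and $0<\epsilon<1/2$.

**Definition 1** An *$(n,m)$-learner* $L$ receives samples $S_1,\dots,S_n$ of size $m$ and a test point $x$. It predicts $+1$ with probability $L(S_1,\dots,S_n;x)$.

- Its *risk* $R_L(P)$ is the supremum, over $f_1,\dots,f_n\in\mathcal F$, of its expected error on $f_1[P]$ when the samples $S_i\sim f_i[P]^m$ are independent.
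- It is *invariant* if $L(fS_1,S_2,\dots,S_n;fx)=L(S_1,S_2,\dots,S_n;x)$ for all $f\in\mathcal F$ and all inputs.

A *single-task learner* $L_0$ sees only a sample from $P$. We denote its expected error on $P$ by $Er^P(L_0)$. It need not be invariant.

**Definition 2** The *worth* $W(n,m,\epsilon)$ is the least $M$ with the following property. For every invariant $(n,m)$-learner $L$ there is a single-task learner $L_0$ using $M$ examples such that
$$Er^P(L_0)\le R_L(P)+\epsilon\qquad\text{for every }P.$$
We define $W^*(n,m,\epsilon)$ in the same way, with $L$ ranging over all $(n,m)$-learners.

Clearly $W\le W^*$. An upper bound on $W$ turns any guarantee for an invariant multitask learner into a single-task guarantee. This applies to any $\mathcal F$-closed family of distributions, realizable or agnostic. A lower bound exhibits a problem on which the related tasks replace that many examples.

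### 2.1 The cell function of a group

**Definition 3** For a finite $A\subseteq\mathcal X$, let $\mathcal F_A$ be the subgroup that fixes every point of $A$. Its orbits on $\mathcal X$ are the *$A$-cells*. Let $s(t)$ be the supremum of the number of $A$-cells over all $A$ with $|A|\le t$.

Each point of $A$ is a cell by itself, and enlarging $A$ refines the cells. The function $s$ is everywhere finite exactly when $\mathcal F$ has finitely many orbits on each $\mathcal X^j$. Such groups are called *oligomorphic*.

**Definition 4** $\mathcal F$ is *pairwise determined* if, for tuples of any finite length, $\bar x\sim\bar x'$ holds whenever $(x_i,x_j)\sim(x'_i,x'_j)$ for all $i,j$.

The following groups are pairwise determined.

- *Renaming the values of $k$ database attributes.* Here $\mathcal X=\mathbb N^k$, each coordinate is permuted separately, and $s(t)=(t+1)^k$.
- *Recalibrating $k$ sensors.* Here $\mathcal X=\mathbb Q^k$, each coordinate undergoes an increasing bijection, and $s(t)=(2t+1)^k$.
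- *Automorphisms of the countable random graph.* Here $s(t)=2^t+t$.
- *Shifts, or all isometries, of $\mathbb R^d$.* Here $s(1)=\infty$.

The results of the next two sections apply to every group. For instance, permuting the $d$ columns of a Boolean table gives $s(\lceil\log_2d\rceil)=2^d$.

## 3 Replacing related tasks by target examples

A single-task learner can use its first examples as landmarks and then learn one label for each cell.

**Theorem 1** *For every group, $W\le W^*\le nm$. If $s(m)$ is finite, then also*
$$W(n,m,\epsilon)\le m+\lceil s(m)/\epsilon^2\rceil .$$

*Proof* With $nm$ examples, a single-task learner can split its sample into $n$ parts and run $L$. This is the case in which every $f_i$ is the identity.

For the second bound, let $A$ be the set of points in the first $m$ examples. Let $L_0$ predict in each $A$-cell by a majority vote of the next $u=\lceil s(m)/\epsilon^2\rceil$ examples.

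Condition on $A$. For a cell $O$, put $\Delta_O=\mathbb E[y\,\mathbf 1_O(x)]$, and let $\hat\Delta_O$ be its empirical estimate. Choosing the wrong sign on $O$ costs $|\Delta_O|$, and happens only if $|\Delta_O|\le|\hat\Delta_O-\Delta_O|$. Hence the expected excess error of $L_0$ over the best classifier that is constant on $A$-cells is at most
$$\sum_O\mathbb E|\hat\Delta_O-\Delta_O|\le\sum_O\sqrt{P(x\in O)/u}\le\sqrt{s(m)/u}\le\epsilon .$$

Now give the first $m$ examples to an invariant learner $L$ as its target sample. Every $f\in\mathcal F_A$ fixes this sample. So, whatever the other samples are, the prediction probability of $L$ is constant on each $A$-cell. Its error is therefore at least that of the best classifier constant on $A$-cells. Averaging over $A$ completes the proof. $\square$

The second learner does not depend on $L$. Its guarantee holds even if the auxiliary samples are arbitrarily large.

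Give $\mathcal F$ the topology of pointwise convergence on the discrete set $\mathcal X$. It is *amenable* if each of its continuous affine actions on a nonempty compact convex set has a fixed point. Finite groups and solvable groups are amenable. So are the renaming and recalibration groups above; for the latter, see Pestov (1998). The next statement is the classical Hunt–Stein argument (Lehmann and Romano 2005).

**Proposition 1** *If $\mathcal X$ is countable and $\mathcal F$ is amenable, then $W^*=W$.*

*Proof* The $(n,m)$-learners form a product of countably many copies of $[0,1]$. The group acts on this set continuously and affinely, by transforming the target sample and the test point. For each $P$, the function $L\mapsto R_L(P)$ is unchanged by this action. It is also convex and lower semicontinuous, being a supremum of continuous affine functions.

The closed convex hull of the orbit of $L$ contains a fixed point $L'$. This learner is invariant, and $R_{L'}(P)\le R_L(P)$ for every $P$. $\square$

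## 4 Lower bounds for arbitrary groups

We now show that the cells of Theorem 1 can be put to use. The difficulty is that landmarks do not come with names, so the learner must work out which points of one task correspond to which points of another.

**Theorem 2** *There are absolute constants $C,c>0$ such that the following holds for every group. If $t\ge1$, $\epsilon\le c$, and both $m$ and $s(t)$ are at least $Ct\ln 2t$, then*
$$W(n,m,\epsilon)\ge c\min\{nm,\ s(t)/\epsilon^2\}.$$
*The value $s(t)=\infty$ is allowed.*

### 4.1 From alignment to pooling

**Definition 5** An *$(\ell,N,\alpha)$-aligner* consists of

1. a finitely supported distribution $\mu$ on $\mathcal X$,
2. a set $Z$ of $N$ points, each of $\mu$-mass $\alpha/N$, and
3. a decoder $D:\mathcal X^\ell\times\mathcal X\to Z\cup\{\bot\}$,

such that $\Pr[D(fT,fz)\ne z]\le1/100$ for every $f\in\mathcal F$. Here $T$ has distribution $\mu^\ell$, and $z$ is independent of $T$ and uniform on $Z$. The aligner is *invariant* if $D(fT,fx)=D(T,x)$ for all $f,T,x$.

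**Lemma 1** *For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. If an $(\ell,N,\alpha)$-aligner exists, $m\ge2\ell$ and $\epsilon\le c_\alpha$, then*
$$W^*(n,m,\epsilon)\ge c_\alpha\min\{nm,\ N/\epsilon^2\}.$$
*If the aligner is invariant, the same bound holds for $W$.*

*Proof* Put $v=n(m-\ell)\ge nm/2$ and $d=\min\{N,\lfloor\alpha^2v/512\rfloor\}$. If $d=0$, then $nm<1024/\alpha^2$, and it suffices that $W\ge1$. This holds because the learner that repeats its first target label makes no error on a point mass. So assume $d\ge1$.

Keep $d\lfloor N/d\rfloor\ge N/2$ points of $Z$, and divide them into $d$ equal parts. Their total mass $\beta$ lies in $[\alpha/2,\alpha]$. A uniformly chosen kept point is decoded incorrectly with probability at most $1/50$. Set
$$\gamma=\beta^{-1}\max\{9\epsilon,\ \sqrt{32d/v}\}.$$
Then $\gamma\le1/2$, provided $\epsilon\le\alpha/36$.

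For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ have marginal $\mu$, with $\mathbb E[y\mid x]=\gamma\sigma_j$ on part $j$ and $\mathbb E[y\mid x]=0$ elsewhere. The excess error of a predictor over the Bayes error is $\beta\gamma$ times the probability that it gets the sign wrong at a uniformly chosen kept point.

*The multitask learner.* In each task, $L$ uses the first $\ell$ points as the first argument of $D$, and decodes the remaining examples. Let $V_j$ be the sum, over all tasks, of the labels of the examples decoded into part $j$. If the target's decoder sends the test point into part $j$, then $L$ predicts the sign of $V_j$. In all other cases, including ties, it predicts $+1$. This learner is invariant if $D$ is.

Fix $\sigma$ and $f_1,\dots,f_n$, and condition on the first $\ell$ points of every task. In each task, consider the kept points that are decoded incorrectly and either belong to part $j$ or are sent to it. Let $e_j\beta/d$ be their mass, averaged over the tasks. A point counts for at most two parts, so $d^{-1}\sum_j\mathbb E e_j\le2/50$.

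Let $\lambda_j$ be the total mass decoded into part $j$, averaged over the tasks. Then $\sum_j\lambda_j\le1$. Conditionally, the $v$ votes are independent, and
$$\mathbb E[\sigma_jV_j]\ge\frac{\beta\gamma v}{d}(1-e_j),\qquad \operatorname{Var}V_j\le v\lambda_j .$$
Apply Markov's inequality to the event $e_j>1/2$, and Chebyshev's inequality on its complement. Unconditionally, this gives
$$\frac1d\sum_j\Pr[\sigma_jV_j\le0]\le\frac4{50}+\frac{4d}{\beta^2\gamma^2v}\le\frac4{50}+\frac18 .$$
Incorrect decoding of the test point adds at most $1/50$. So $R_L(P_\sigma)$ exceeds the Bayes error by at most $\beta\gamma/4$, for every $\sigma$.

*Single-task learners.* We use Assouad's argument. If $\sigma,\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between $P_\sigma^M$ and $P_{\sigma'}^M$ is
$$\frac{M\beta}{d}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3M\beta\gamma^2}{d}.$$
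For $M\le d/(24\beta\gamma^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. Under a uniform $\sigma$, any learner therefore gets the sign at each kept point wrong with probability at least $3/8$. For some $\sigma$ its excess error is at least $3\beta\gamma/8$, so its error exceeds $R_L(P_\sigma)$ by at least $\beta\gamma/8>\epsilon$.

The worth is thus greater than
$$\frac{d}{24\beta\gamma^2}=\frac\beta{24}\min\Big\{\frac d{81\epsilon^2},\ \frac v{32}\Big\}.$$
Either $d=N$ or $d\ge\alpha^2v/1024$, and the lemma follows. $\square$

### 4.2 Aligning tasks without labels

We will identify landmarks by placing mass on a random set of cells. Such a set is far from being preserved by any map that moves many of its points.

**Lemma 2** *Fix at most $\Lambda$ partial injections of a finite set $Q$ into itself. Let $E$ contain each point of $Q$ independently with probability $p$. With probability at least $1-\Lambda e^{-8p^2|Q|}-4/(p|Q|)$, we have $|E|\ge p|Q|/2$, and each of the injections $\theta$ satisfies*
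$$\big|\{w\in E:\ \theta(w)\in E\setminus\{w\}\}\big|\le48p|E|. \tag{4.1}$$

*Proof* The bound on $|E|$ is Chebyshev's inequality. Fix $\theta$, and consider the arcs $w\to\theta(w)$ with $\theta(w)\ne w$. Put $j=\lceil8p^2|Q|\rceil$. The probability that $E$ contains $j$ vertex-disjoint arcs is at most
$$\binom{|Q|}{j}p^{2j}\le(e/8)^j\le e^{-j}.$$
Each arc meets at most two others. So if there are no $j$ disjoint arcs in $E$, there are at most $3(j-1)\le24p^2|Q|$ arcs in $E$ altogether. Now take a union bound over $\theta$. $\square$

The following decoder is used here and again in Sect. 6. Fix disjoint finite sets $A$ and $Q$, with $|A|=t$, a subset $Z\subseteq Q$, and a threshold $\tau$.

Say that $A'\subseteq A$ *isolates* $w\in Q$ if no other point of $Q$ lies in the $A'$-cell of $w$. Let $\Pi$ be the set of maps $\pi:A'\to A$, with $A'\subseteq A$, that are restrictions of members of $\mathcal F$. Then $|\Pi|\le(t+1)^t$.

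For such a $\pi$, put $\theta_\pi(w)=w'$ if

- $A'$ isolates $w$ and $\pi(A')$ isolates $w'$, and
- some $f\in\mathcal F$ extends $\pi$ and sends $w$ to $w'$.

Isolation makes $\theta_\pi$ a well-defined partial injection of $Q$.

An entry of a tuple $T\in\mathcal X^\ell$ is *heavy* if its value occurs at least $\tau$ times in $T$. Let $\hat T$ be the subtuple of heavy entries and $A(T)$ the set of their values. The tuples $T$ and $fT$ have their heavy entries in the same positions.

In each application we declare certain tuples in $(A\cup Q)^\ell$ to be *typical*. All of them satisfy $A(T)\subseteq A$. In every orbit that contains a typical tuple, choose one typical representative, and denote the representative of the orbit of $T$ by $T^*$. Define $D(T,x)=z$ if $z\in Z$ and $z$ is the only point of $Q$ with
$$(\hat T,x)\sim(\hat T^*,z).$$
In all other cases let $D(T,x)=\bot$.

This decoder is invariant. If $T$ is typical and $T^*=fT$, then the restriction $\pi_T$ of $f$ to $A(T)$ belongs to $\Pi$. For $z\in Z$, the definitions give
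$$\theta_{\pi_T}(z)=z\quad\Longrightarrow\quad D(T,z)=z. \tag{4.2}$$

*Proof of Theorem 2* Let $N_0$ be an integer with $Ct\ln2t\le N_0\le s(t)$. Choose $A$ of size $t$ with at least $N_0$ cells. Let $Q$ consist of $N_0-t$ points outside $A$, in distinct $A$-cells.

Put $\eta=1/300$ and $p=\eta/96$. For large $C$, Lemma 2 provides $E\subseteq Q$ that satisfies (4.1) for all $\theta_\pi$ and has $|E|\ge pN_0/4\ge4t$. Let $Z=E$. Let $\mu$ spread mass $1/2$ uniformly over $A$ and mass $1/2$ uniformly over $E$.

Take $\ell=\lfloor(C/2)t\ln2t\rfloor$ and $\tau=\ell/(4t)$. Call $T$ typical if $A(T)=A$ and all its other entries lie in $E$.

Each point of $A$ has mass $1/(2t)$. The set $E$ can be divided into at most $9t$ pieces, each of mass at most $1/(8t)$. Chernoff bounds for these points and pieces show that $T$ is atypical with probability at most $10t\,e^{-\ell/(24t)}$. This is at most $\eta$ for large $C$.

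Call $\pi\in\Pi$ *bad* if $\theta_\pi$ fixes fewer than $(1-\eta)|E|$ points of $E$. By (4.1), at least $\eta|E|/2$ points of $E$ are then not mapped into $E$ by $\theta_\pi$. Except with probability $(t+1)^te^{-\eta\ell/4}\le\eta$, the tuple $T$ contains such a point for every bad $\pi$.

Suppose that this happens and that $T$ is typical, and write $T^*=fT$. The set $A$ isolates all of $Q$, and $T^*$ is typical. So every entry $w\in E$ of $T$ satisfies $\theta_{\pi_T}(w)=fw\in E$. Hence $\pi_T$ is not bad.

By (4.2), the decoder errs with probability at most $3\eta=1/100$. We have an invariant $(\ell,|E|,1/2)$-aligner. Apply Lemma 1 with $N_0=s(t)$, or with arbitrarily large $N_0$ if $s(t)=\infty$. $\square$

Theorems 1 and 2 identify the groups for which the benefit of further tasks runs out.

**Corollary 1** *If $\mathcal F$ is oligomorphic, then $W(n,m,\epsilon)$ is bounded in $n$ for all $m$ and $\epsilon$. Otherwise $W(n,m,\epsilon)=\Theta(nm)$ for all $n$, all sufficiently large $m$, and all $\epsilon\le c$.*

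The logarithm in the condition on $m$ in Theorem 2 is needed for general groups.

**Proposition 2** *For each $\epsilon$ and all sufficiently large $t$, there is a group with $s(t)=\infty$ for which $W(n,m,\epsilon)=O((m+t)/\epsilon^2)$ whenever $m\le(t\ln t)/10$.*

*Proof* Consider finite sets divided into $t+1$ named parts, with a natural number assigned to each transversal of the parts. Let $\mathcal X$ be their Fraïssé limit, and let $\mathcal F$ be its automorphism group. One point from each of $t$ parts creates infinitely many cells. A sample that misses two parts creates at most $m+t+1$ cells.

Under any distribution, at least half the parts have mass at most $2/(t+1)$. Each of these is missed with probability at least $t^{-0.4}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, two parts are missed with probability at least $1-\epsilon/2$ when $t$ is large. On this event, use the learner of Theorem 1 with accuracy $\epsilon/2$. $\square$

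## 5 Analysis of $s(t)$

This section is purely combinatorial.

**Theorem 3** *Let $\mathcal X$ be infinite and $\mathcal F$ pairwise determined. Exactly one of the following holds.*

*(a) $s(t)=\Theta(t^k)$ for an integer $k\ge1$.*

*(b) $s(t)=2^{\Theta(t)}$.*

*(c) $s(1)=\infty$.*

There are at most $s(0)s(1)\le s(1)^2$ orbits on pairs. So if their number is infinite, we are in case (c). For the rest of this section, assume that there are $r<\infty$ of them.

*Notation* Let $\chi(x,a)\in\{1,\dots,r\}$ be the index of the orbit of $(x,a)$. The *trace* of $x$ on a set $U$ is the vector $(\chi(x,a))_{a\in U}$. The traces of a set $O$ are the traces of its points. For $J\ge1$, let $\Phi_J(O)$ be the number of orbits of $J$-tuples that meet $O^J$. This quantity is monotone in $O$ and at most $r^{J^2}$. Put $b(J)=Jr^{J^2}$.

Two facts follow directly from Definition 4.

- **(F1)** The $(A\cup B)$-cells inside an $A$-cell are its classes of points with equal trace on $B$. In particular, a nonempty intersection of an $A$-cell and a $B$-cell is an $(A\cup B)$-cell, and one new point splits a cell into at most $r$ pieces.
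- **(F2)** If $\bar x\sim\bar x'$ and all entries of both tuples lie in one $A$-cell, then some member of $\mathcal F_A$ sends $\bar x$ to $\bar x'$.

The next lemma separates two kinds of splits. One kind lowers a bounded potential. The other can be amplified by a bounded set of points, and the same set works for all cells at once.

**Lemma 3** *Let $U$ be an $A$-cell and let $J\ge1$.*

1. *Suppose that an $A$-cell $O$ has fewer than $J$ traces on $U$, and that $a\in U$ splits $O$ into at least two pieces. Then every piece $O'$ has $\Phi_J(O')<\Phi_J(O)$.*
2. *There is $B\subseteq U$ with $|B|\le b(J)$ such that every $A$-cell with at least $J$ traces on $U$ has at least $J$ traces on $B$.*

*Proof* For part 1, choose a $J$-tuple from $O$ that displays all the traces of $O$ on $U$. Suppose that an equivalent tuple lies in $O'$. By (F2), it is the image of the first under a member of $\mathcal F_A$, which preserves $U$. It therefore displays equally many traces on $U$. This is impossible, because a point of $O\setminus O'$ has a trace that no point of $O'$ has.

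For part 2, choose one tuple in $U^J$ from each orbit that meets $U^J$, and let $B$ be the set of their entries. If $O$ has $J$ distinct traces on $U$, some tuple $\bar u\in U^J$ already distinguishes them. By (F2), a member of $\mathcal F_A$ moves $\bar u$ into $B$. This transformation preserves $O$, so $O$ has at least $J$ traces on $B$. $\square$

**Definition 6** Let $\mathbf J=(J_1,\dots,J_q)$ be positive integers, and let $0\le j\le q$. A *$\mathbf J$-tree of depth $j$* consists of sets $B_1,\dots,B_j$ with $|B_i|\le b(J_i)$, together with a rooted tree of cells such that

1. the root is an orbit of $\mathcal F$, and
2. for $1\le i\le j$, each node at depth $i-1$ has $J_i$ children, which are distinct $(B_1\cup\dots\cup B_i)$-cells contained in it.

Let $N_j(t)$ be the maximum, over these trees and over $|A|\le t$, of the number of $A$-cells that meet *every* leaf. Put $N_j(t)=0$ if there is no such tree.

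Since $\mathcal F$ has at most $r$ orbits on $\mathcal X$, we have $s(t)\le rN_0(t)$.

**Lemma 4** *There is $K$, depending only on $r$ and $\mathbf J$, such that for all $j<q$ and all $t$,*
$$N_j(t)\le K\big(1+t\,N_{j+1}(t)\big).$$

*Proof* Fix a tree of depth $j$, with set of leaves $\mathcal Y$. Put $B=B_1\cup\dots\cup B_j$ and $J=J_{j+1}$. We add the points of $A$ one at a time.

Let $A'$ be the set added so far. Call an $A'$-cell $O$ *live* if it meets every leaf, and give it weight
$$w(O)=r^{\sum_{Y\in\mathcal Y}\Phi_J(O\cap Y)}.$$
Weights lie between $1$ and a constant $K_1$ that depends only on $r$ and $\mathbf J$. Initially the root is the only live cell. It suffices to bound the final total weight of the live cells.

Add a point $a$, and let $U$ be its $(A'\cup B)$-cell. Every new live cell is a piece of an old live cell $O$ and has weight at most $w(O)$. So the total can increase only through cells $O$ that have at least two live pieces. For such an $O$, each $O\cap Y$ is an $(A'\cup B)$-cell by (F1), and $a$ splits each of them. There are two cases.

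*Some $O\cap Y$ has fewer than $J$ traces on $U$.* By Lemma 3(1), every live piece of $O$ has weight at most $w(O)/r$. There are at most $r$ pieces, so the total does not increase.

*Every $O\cap Y$ has at least $J$ traces on $U$.* Let $B_{j+1}\subseteq U$ be given by Lemma 3(2), applied over $A'\cup B$. This set does not depend on $O$. Each leaf $Y$ contains $J$ distinct $(B\cup B_{j+1})$-cells that meet $O$. Making these the children of $Y$ extends the tree to depth $j+1$, and $O$ meets every new leaf.

With $B_{j+1}$ fixed, the number of possible extensions is at most $K_2=r^{b(J)J|\mathcal Y|}$. Hence at most $K_2N_{j+1}(t)$ cells $O$ fall under the second case. Each adds at most $rK_1$ to the total weight. The final total is therefore at most $K_1+t\,rK_1K_2N_{j+1}(t)$. $\square$

**Lemma 5** *For every $q\ge1$, either $s(t)=O(t^{q-1})$, or $s(qJ)\ge J^q$ for all $J\ge1$.*

*Proof* Suppose that, for some $\mathbf J$, there is no $\mathbf J$-tree of depth $q$. Then $N_q=0$, and repeated use of Lemma 4 gives $s(t)=O(t^{q-1})$.

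Otherwise fix $J$. Put $J_q=J$ and, going downward in $i$,
$$J_i=J\cdot2^{\,b(J_{i+1})+\dots+b(J_q)}.$$
Take a $\mathbf J$-tree of depth $q$. We claim that each node at depth $i$ has at least $J^{q-i}$ traces on some subset of $B_{i+1}\cup\dots\cup B_q$ of size at most $(q-i)J$.

The claim is trivial for $i=q$. Suppose it holds at depth $i$, and consider a node at depth $i-1$. Each of its $J_i$ children has such a subset. By the choice of $J_i$, some $J$ children have the same one. Each of these children has a single trace on $B_i$, and these traces are distinct by (F1). At most $J$ points of $B_i$ suffice to distinguish them. Adding those points to the common subset gives at least $J\cdot J^{q-i}$ traces, which proves the claim.

At the root, the claim gives $s(qJ)\ge J^q$. $\square$

*Proof of Theorem 3* Consider the indicator functions
$$g_{a,i}(x)=\mathbf 1[\chi(x,a)=i].$$
Call a finite set of them *independent* if it realizes every $0/1$ pattern on $\mathcal X$. Let $\nu$ be the supremum of the sizes of independent sets.

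If $\nu=\infty$, then $2^t\le s(t)\le r^{t+1}$, which is case (b).

If $\nu<\infty$, Sauer's lemma gives $s(t)\le r(rt+1)^\nu$. The second alternative of Lemma 5 then fails for all large $q$. It holds for $q=1$, because $s(t)\ge t$. Let $k$ be the largest $q$ for which it holds. Then $s(t)\ge\lfloor t/k\rfloor^k$, and Lemma 5 with $q=k+1$ gives $s(t)=O(t^k)$. $\square$

## 6 Sharp bounds for pairwise determined groups

We can now state the main theorem.

**Theorem 4** *Let $\mathcal X$ be infinite and $\mathcal F$ pairwise determined. There are constants $c,C>0$, depending only on $\mathcal F$, such that for all $n$, all $m\ge C$ and all $\epsilon\le c$, the worth $W=W(n,m,\epsilon)$ satisfies the following, according to the case of Theorem 3.*

*(a) If $k=1$, then $W\le Cm/\epsilon^2$. If $k\ge2$, then*
$$c\min\{nm,\ m^k/\epsilon^2\}\le W\le C\min\{nm,\ m^k/\epsilon^2\}.$$

*(b) $c\min\{nm,\ 2^{cm}/\epsilon^2\}\le W\le\min\{nm,\ 2^{Cm}/\epsilon^2\}$.*

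*(c) $c\,nm\le W\le nm$.*

*If $\mathcal X$ is countable and $\mathcal F$ is amenable, the same bounds hold for $W^*$.*

What remains is to remove the logarithm from Theorem 2. It arose twice: in collecting all the landmarks, and in ruling out their permutations. We first show that a few landmarks may be lost.

**Lemma 6** *In cases (a) and (b) there is a constant $K$ with the following property. For every large $t$ there are disjoint finite sets $A,Q$, with $|A|=t$, such that:*

1. *$|Q|\ge s(t)-t$ in case (a), and $|Q|\ge e^{t/8}-t$ in case (b).*
2. *If a random subset $A'\subseteq A$ omits each point with probability at most $\delta$, then the expected fraction of $Q$ that $A'$ does not isolate is at most $K\delta$.*

*Proof* In case (a), choose $A$ with $s(t)$ cells. Let $Q$ contain one point from each cell outside $A$. Products of the functions $g_{a,i}$, with $a\in A$, span all real functions on $Q$.

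Products of at most $\nu$ of them already do so, by the standard algebraic proof of Sauer's lemma (Smolensky 1997). Indeed, any $\nu+1$ of the functions miss some pattern. The polynomial that indicates this pattern vanishes identically, and this expresses their product through shorter products.

Choose a basis of $|Q|$ such short products. In expectation, at most $\nu\delta|Q|$ of them involve a point outside $A'$. The others are linearly independent and constant on $A'$-cells. So the number of $A'$-cells that meet $Q$ falls short of $|Q|$ by at most $\nu\delta|Q|$ in expectation. The number of points that are not isolated is at most twice this shortfall.

In case (b), take $t$ independent functions $g_{a,i}$. Their points $a$ are distinct, and we let $A$ be the set of these points. By the Gilbert–Varshamov bound, there are at least $e^{t/8}$ binary patterns at pairwise Hamming distance at least $t/4$. Choose one point realizing each pattern, discard those in $A$, and call the result $Q$. All of $Q$ is isolated unless at least $t/4$ points of $A$ are omitted. This has probability at most $4\delta$. $\square$

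For the permutations we use a much sparser random set, so that each example carries order $\log t$ bits about the correspondence. We also use the fact that the points consistent with a correspondence are described by linear equations.

**Lemma 7** *Assume case (a) with $k\ge2$, or case (b). There are constants $C_0$ and $\alpha$ such that, for all large $t$, there is an invariant $(C_0t,N,\alpha)$-aligner with $N\ge|Q|/2$, where $Q$ is as in Lemma 6.*

*Proof* Put $\eta=1/1600$, $\alpha=\eta/4$, $p=t^{-1/8}$ and $\ell=C_0t$, where $C_0$ is a large integer. Asymptotic notation refers to $t\to\infty$. For large $t$ we have $|Q|\ge t^{3/2}$, and hence $p^2|Q|\ge t^{5/4}$.

For $\pi:A'\to A$ in $\Pi$, define
$$\mathrm{Eq}_\pi=\{w\in Q:\ \chi(w,a)=\chi(w,\pi a)\text{ for all }a\in A'\}.$$
Since $\mathcal F$ is pairwise determined, $\theta_\pi$ fixes every point of $\mathrm{Eq}_\pi$ that is isolated by both $A'$ and $\pi(A')$.

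Each $\mathrm{Eq}_\pi$ is the preimage of a linear subspace of $\mathbb R^A$ under the trace map. Vectors shattered by subspaces are linearly independent. So the sets $\mathrm{Eq}_\pi$ form a class of VC-dimension at most $t$.

*The distribution.* Draw $E\subseteq Q$ as in Lemma 2. For a fixed $Y\subseteq Q$, Hoeffding's inequality gives
$$\Pr\Big[\big||E\cap Y|-p|Y|\big|>p|Q|/\ln t\Big]\le2\exp\big(-2t^{5/4}/\ln^2t\big).$$
Apply this to $Q$ itself, to each $\mathrm{Eq}_\pi$, and to the set of points isolated by each $A'\subseteq A$. There are $e^{O(t\ln t)}$ such sets. Together with Lemma 2, this lets us fix $E$ so that

- $|E|=(1+o(1))p|Q|$,
- (4.1) holds for every $\theta_\pi$, and
- each of these sets occupies the same fraction of $E$ as of $Q$, up to a uniform $o(1)$.

Let $Z=Q\setminus E$. Let $\mu$ spread masses $1/2$, $1/2-\alpha$ and $\alpha$ uniformly over $A$, $E$ and $Z$, respectively.

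*Typical tuples.* Use the decoder of Sect. 4.2 with $\tau=4$. Call $T\in(A\cup Q)^\ell$ typical if

1. $A(T)\subseteq A$,
2. $A(T)$ isolates all but at most $\eta|Q|$ points of $Q$, and
3. all but at most $\eta\ell$ of the entries that are not heavy are points of $E$ isolated by $A(T)$.

Every point of $Q$ has mass $O(t^{-11/8})$. So condition 1 fails with probability $O(\ell^4t^{-33/8})=o(1)$.

Let $A'$ be the set of points of $A$ that occur at least four times. Each point of $A$ has expected count $C_0/2$. For large $C_0$, it is therefore omitted from $A'$ with probability at most $\eta^2/(2K)$. By Lemma 6 and Markov's inequality, with probability at least $1-\eta$, the set $A'$ isolates all but an $\eta/2$ fraction of $Q$.

The set $A'$ is determined by the entries that lie in $A$. Given those, the entries in $E$ are independent and uniform. On the event just described, and apart from probability $o(1)$, the exceptions to condition 3 thus consist of

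- at most $3t\le\eta\ell/4$ entries from $A$,
- at most $(\eta/4+o(1))\ell$ entries from $Z$, and
- at most $(\eta/4+o(1))\ell$ entries from $E$ that are not isolated.

Hence $T$ is typical with probability at least $1-\eta-o(1)$.

*Two further events.* For large $C_0$, each of the following has probability $1-o(1)$.

(i) For every $\pi\in\Pi$, at most $\eta\ell$ entries of $T$ are points $w\in E$ with $\theta_\pi(w)\in E\setminus\{w\}$. Indeed, by (4.1) the failure probability is at most
$$(t+1)^t\,2^\ell\,(48p)^{\eta\ell}=\exp\big((1-\eta C_0/8)\,t\ln t+O(t)\big).$$

(ii) At least $\ell/3$ entries lie in $E$, and for every $\pi$ the fraction of them in $\mathrm{Eq}_\pi$ is within $\eta$ of $|\mathrm{Eq}_\pi\cap E|/|E|$. The first assertion is the law of large numbers. For the second, given $u\ge\ell/3$ entries in $E$, the inequality of Vapnik and Chervonenkis (1971) bounds the failure probability by $4(2eu/t)^te^{-\eta^2u/8}$.

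*Correctness.* Suppose that $T$ is typical and satisfies (i) and (ii). Write $T^*=fT$ and $\pi=\pi_T$.

Apply condition 3 to both $T$ and $T^*$. Among the entries of $T$ that are not heavy, all but $2\eta\ell$ are points $w\in E$ with $\theta_\pi(w)=fw\in E$. By (i), all but $3\eta\ell$ satisfy $fw=w$, and such points lie in $\mathrm{Eq}_\pi$.

No entry in $E$ is heavy, so at least a $1-9\eta$ fraction of the entries in $E$ lie in $\mathrm{Eq}_\pi$. By (ii) and the choice of $E$, the set $\mathrm{Eq}_\pi$ contains at least a $1-11\eta$ fraction of $Q$. Condition 2 for $T$ and $T^*$ now shows that $\theta_\pi$ fixes at least a $1-13\eta$ fraction of $Q$. It therefore fixes at least a $1-14\eta$ fraction of $Z$.

By (4.2), the decoder errs with probability at most $15\eta+o(1)\le1/100$. $\square$

*Proof of Theorem 4* The upper bounds follow from Theorems 1 and 3. The lower bound in case (c) is Theorem 2 with $t=1$. For the other lower bounds, apply Lemma 1 to the aligner of Lemma 7 with $t=\lfloor m/(2C_0)\rfloor$. The last assertion is Proposition 1. $\square$

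## 7 Analysis of the gap between VC-dimensions

Our lower bounds so far use specially chosen marginals. We now turn to the distribution-free setting of Ben-David and Schuller Borbely (2008).

Let $\mathbb H$ be a hypothesis class closed under $\mathcal F$. Let $\mathcal H$ be the family of its orbits $[h]=\{h\circ f:f\in\mathcal F\}$, and let $d_{\max}$ be the largest VC-dimension of an orbit. Baxter's dimension $d_{\mathcal H}(n)$ is the largest $u$ for which some $n\times u$ array of points can be labeled in every way, with all rows of each labeling coming from a single orbit. It satisfies $d_{\mathcal H}(n)\ge d_{\max}$.

The multitask sample bound of Ben-David and Schuller Borbely is governed by $d_{\max}$ and $d_{\mathcal H}(n)$. Single-task learning is governed by $\text{VC-dim}(\mathbb H)$. The cell function controls how far apart these can be.

**Theorem 5**

1. *For every group and every $\mathbb H$ with $d_{\max}<\infty$, we have $\text{VC-dim}(\mathbb H)\le4\,s(4d_{\max})$.*
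2. *Suppose that $s(t)=\Theta(t^k)$ with $k\ge1$. For every large $d$ there is a class with $d_{\max}\le d_{\mathcal H}(n)\le d$ for all $n\ge d^k$, and with $\text{VC-dim}(\mathbb H)=\Omega((d/\log d)^k)$.*

*Proof* For part 1, put $m=4d_{\max}$. Haussler et al. (1994) showed that if $V\subseteq\{\pm1\}^{m+1}$ has VC-dimension at most $d_{\max}$, then the cube edges within $V$ can be oriented with all out-degrees at most $d_{\max}$. Fix such an orientation for each $V$.

Given an orbit $[h]$, consider the following one-inclusion learner. It inserts the test point at a uniformly random position among the $m$ sample points, and forms the set $V$ of labelings of this tuple by $[h]$. If one labeling agrees with the sample, it uses that one. If two do, it uses the head of the edge between them. If none does, it predicts $+1$. On data labeled by $h$, its expected error is at most $d_{\max}/(m+1)\le1/4$. Equivalent tuples give the same $V$, so its prediction probabilities are constant on the cells of the sample.

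Suppose that $\mathbb H$ shatters $N$ points. Give them the uniform marginal and independent uniform labels. For each labeling, run the learner for an orbit that realizes it.

Now fix the sample points. In a cell containing $N_O$ of the $N$ points, the best constant label makes at least $(N_O-\sqrt{N_O})/2$ errors in expectation over the labels. Summing over cells and applying Cauchy–Schwarz gives
$$\frac14\ge\frac12-\frac12\sqrt{s(m)/N}.$$
Thus $N\le4s(m)$.

For part 2, let $\bar a$ enumerate a set $A$ of $t$ points with $s(t)$ cells. Let $\mathbb H$ consist of all $h\circ f$, where $h$ is constant on $A$-cells and $f\in\mathcal F$. It has VC-dimension at least $s(t)$, and at most $2^{s(t)}$ orbits.

Let $Y$ be a set of at most $u$ points. For a fixed such $h$, the restriction of $h\circ f$ to $Y$ depends only on the $\mathcal F_Y$-orbit of $f^{-1}\bar a$. Choosing the entries of that tuple one at a time shows that there are at most $s(u+t)^t$ such orbits.

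If an $n\times u$ array can be labeled in every way, it follows that
$$2^{nu}\le2^{s(t)}\,s(u+t)^{tn}.$$
For $n\ge s(t)$ this gives $2^u\le2s(u+t)^t$, and so $u=O(t\log t)$. Take $t=\lfloor c'd/\log d\rfloor$ for a small constant $c'$. $\square$

For recalibration of $k$ sensors, for example, the largest VC-dimension compatible with $d_{\max}\le d$ is $d^k$, up to logarithmic factors.

## 8 Learners that are not invariant

Proposition 1 needs its amenability assumption. Without it, no function of $m$ and $\epsilon$ can replace the second bound of Theorem 1 for general learners.

**Theorem 6** *There is an oligomorphic group on a countable domain, and a constant $c>0$, such that $W^*(n,m,\epsilon)\ge c\,nm$ for all $n,m\ge1$ and $\epsilon\le c$.*

For this group $W$ is bounded in $n$, while $W^*$ is unbounded even with one example per task. The proof adapts Hrushovski's predimension construction. The use of orientations of such structures to defeat amenability is due to Evans et al. (2019), who also give an account of the construction.

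*Proof* A *structure* is a set with a collection of *blocks*. A block is a tuple of $100j$ distinct points, for some $j\ge10$, and has weight $99j$. For a finite subset $B$, let $\delta(B)$ be $|B|$ minus the total weight of the blocks contained in $B$. This function is integer-valued and submodular.

Let $\mathcal C$ be the class of finite structures in which every subset $B$ satisfies $\delta(B)\ge\log_2(1+|B|)$. A structure consisting of a single block belongs to $\mathcal C$.

Write $A\le B$ if $A\subseteq B$ and $\delta(Y)>\delta(A)$ for every finite $Y$ with $A\subsetneq Y\subseteq B$. By submodularity, $A\le B$ implies $A\cap Y\le Y$ for every $Y\subseteq B$. It follows that $\le$ is transitive. Also $\emptyset\le B$ for every $B\in\mathcal C$.

Suppose that $A\le B_1$ and $A\le B_2$, with $B_1,B_2\in\mathcal C$. Glue them along $A$, adding no blocks. Every subset $Y$ of the union satisfies
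$$\delta(Y)=\delta(Y\cap B_1)+\delta(Y\cap B_2)-\delta(Y\cap A).$$
This shows that $B_i\le B_1\cup B_2$ for $i=1,2$. Suppose that $Y$ lies in neither $B_i$ and, say, $|Y\cap B_1|\ge|Y|/2$. Then
$$\delta(Y)\ge\delta(Y\cap B_1)+1\ge\log_2(1+|Y|).$$
So the union belongs to $\mathcal C$.

By this amalgamation property, the Fraïssé construction gives a countable structure $\mathcal X$ with three properties:

- its finite substructures lie in $\mathcal C$;
- every member of $\mathcal C$ embeds in it; and
- every isomorphism between finite sets $A,A'\le\mathcal X$ extends to an automorphism.

Let $\mathcal F$ be its automorphism group.

Given $t$ points, consider their finite supersets with the least value of $\delta$. This value is at most $t$, so these sets have fewer than $2^t$ points. A maximal one, $A$, satisfies $A\le\mathcal X$. There are finitely many structures of each size, so $\mathcal F$ is oligomorphic.

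Since $\delta\ge0$, any finitely many blocks cover at least as many points as their total weight. By Hall's theorem for families of finite sets, each block can be assigned $99\%$ of its points, with no point assigned twice.

Fix a block $(z_1,\dots,z_N)$. Let $Z$ be its set of entries, and let $\mu$ be uniform on $Z$. Put $D(x)=z_i$ if $x$ is assigned to a block of length $N$ and is the $i$th entry of that block. Otherwise put $D(x)=\bot$.

For every $f\in\mathcal F$, the tuple $(fz_1,\dots,fz_N)$ is a block. So $D(fz_i)=z_i$ for at least $99\%$ of the indices $i$. This is a $(0,N,1)$-aligner, and $N$ may be arbitrarily large. Lemma 1 completes the proof. $\square$

## 9 Conclusions and future work

For invariant learners, the largest benefit obtainable from related tasks is controlled by how finely a sample divides the domain. For pairwise determined groups this leaves a discrete list of possibilities. With $k\ge2$ recalibrated sensors or renamed attributes, the worth of the related data grows linearly up to about $m^{k-1}/\epsilon^2$ tasks and then stops growing. For these groups the conclusion holds for all learners.

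These are statements about the largest advantage a group permits. A particular problem may gain less, and we have not addressed running time.

Several questions remain. We do not know whether polynomial growth of $s$ forces an integer exponent for groups determined by triples or longer tuples. Our proof uses pairs through (F1) and (F2). When $k=1$, our bounds limit the gain to a factor independent of $m$, but do not determine its dependence on $\epsilon$. Finally, Theorem 6 shows that a description of $W^*$ for all groups will need a parameter beyond the number of cells.
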